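\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Bern}{\mathfrak B}
\newcommand{\Pol}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}

\title{The Correlation Floor and the Landau Rate:\\
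Minimax Risk for Poisson-Sampled Geodesic Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary Gaussian field on a known geodesic line of a Hadamard space is observed without noise at the points of a Poisson process of intensity $\lambda$, in growing dilates of a convex body in $\R^s$. Its covariance $C_0$ is known and integrable, with $\int C_0>0$, and its spectral density is positive on a set $S$. Ghatak showed that the volume-normalized risk of the empirical Fr\'echet mean tends to $\int C_0+C_0(0)/\lambda$, so that dense sampling leaves a correlation floor $\int C_0$. We compare this floor with the minimax risk over all estimators of the mean. If $\lambda<|S|$, the normalized minimax risk is asymptotically strictly above the floor. If $S$ is bounded and $\lambda>|\overline S|$, it is asymptotically strictly below. For bounded convex $S$, its lower and upper large-window limits are both asymptotic to $(2\pi)^s\int C_0/(s!\,|S^\circ|\,\lambda)$ as $\lambda\to\infty$, where $S^\circ$ is the polar body. On the line, when $S$ is an interval and $\lambda>|S|$, the limit is exactly $\sin(\pi|S|/(2\lambda))\int C_0$. The main tool is an extrapolation theorem in every dimension: above the Landau rate, Poisson samples in a large ball determine a bounded band-limited function, up to an exponentially small error, in a ball that is larger by a fixed factor.
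\end{abstract}

\section{Introduction}

Suppose that the distributions carried by the nodes of a spatial network vary along one geodesic of a statistical manifold, and that their arclength coordinate is a stationary field with mean $\theta$ and integrable covariance $C_0$. If the nodes form a Poisson process of intensity $\lambda$, the empirical barycenter $\widehat b_R$ in a growing window $B_R$ satisfies
\begin{equation}\label{eq:source}
 |B_R|\,\EE\bigl[d^2(\widehat b_R,\gamma(\theta))\mid N_R>0\bigr]
 \longrightarrow \int_{\R^s}C_0(h)\dd h+\frac{C_0(0)}{\lambda}.
\end{equation}
Here $\gamma$ is the geodesic and $N_R$ is the number of nodes in the window. This is Corollary~5.3 of Ghatak \cite{ghatak}. The first term is the large-window form of the \emph{correlation floor}, and no increase of $\lambda$ reduces it.

Formula \eqref{eq:source} is exact for one estimator. We ask how far it can be improved by any estimator. One might expect that better weights shrink the Poisson term, while the floor remains because it is the error of the full spatial average. For band-limited Gaussian fields this is false. The floor is a strict lower bound when $\lambda$ is below the volume of the spectrum, known as the Landau rate. Above that rate, the sample carries information about a volume of the field outside the window that is comparable with the window itself.

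\paragraph{Relation to existing theory.}
For real fields, sample means under Poisson sampling were studied by Karr \cite{karr}. Ghatak \cite{ghatak} treats geodesic-valued fields, and Rico and Sch\"otz \cite{rico} give upper bounds for empirical Fr\'echet means of general dependent data. Our concern is instead the optimal estimator.

For equally spaced observations, the variance of the best linear unbiased estimator is a Christoffel function on the circle; see \cite{grenander} and the survey \cite{ginovyan}. The asymptotics of that function are known for full support \cite{mnt} and for an arc \cite{golinskii}. The arc case is the lattice counterpart of our formula on the line. These results use the Toeplitz structure of the covariance matrix, which Poisson sampling destroys.

Landau \cite{landau} showed that stable sampling requires a density at least equal to the volume of the spectrum. Bass and Gr\"ochenig \cite{bass} showed that a homogeneous Poisson process is almost surely not a set of stable sampling, at any intensity. Completeness of exponentials on an interval is governed by the Beurling--Malliavin theorem \cite{bm}; see \cite{ghosh} for random frequencies. Completeness does not settle our question, which depends on how far a finite sample predicts beyond its window. To our knowledge, the threshold and the dense-sampling constant below are new, as is the exact law for Poisson samples on the line.

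Several ideas are borrowed. The translation argument in Lemma~\ref{lem:shift} is familiar from Nikolskii inequalities for exponential sums \cite{borwein}. The determinant count in Lemma~\ref{lem:potential} is the information-gain argument of \cite{srinivas}. The multiplier in Theorem~\ref{thm:extrapolation} is of Kaiser type \cite{kaiser}. The reduction to polynomials in Section~\ref{sec:dense} resembles the flat limit of kernel interpolation \cite{driscoll}. The use of a trace identity to reverse a one-sided Christoffel bound follows \cite{simon}.

\medskip
Assume that the field is Gaussian and observed without noise, that the geodesic and the covariance are known, and that $B_R=RB$ for a convex body $B$. Let $f$ be the spectral density, assume $f(0)=\int C_0>0$, and put $S=\{f>0\}$. Write $\sigma_-^2(\lambda)$ and $\sigma_+^2(\lambda)$ for the lower and upper limits, as $R\to\infty$, of $|B_R|$ times the minimax risk. We prove the following.

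\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.4em]
\item \emph{Threshold} (Theorem~\ref{thm:threshold}). If $\lambda<|S|\le\infty$, then $\sigma_-^2(\lambda)>f(0)$. If $S$ is bounded and $\lambda>|\overline S|$, then $\sigma_+^2(\lambda)<f(0)$. For bounded $S$ with null boundary, the floor is therefore crossed at the Landau rate.

\item \emph{Dense sampling} (Theorem~\ref{thm:dense}). For bounded $S$, both limits are of exact order $1/\lambda$ as $\lambda\to\infty$. If $S$ is also convex, then
\[
 \lim_{\lambda\to\infty}\lambda\,\sigma_\pm^2(\lambda)=\frac{(2\pi)^s f(0)}{s!\,|S^\circ|}.
\]

\item \emph{Exact law on the line} (Theorem~\ref{thm:sine}). If $s=1$, $S$ is a bounded interval and $\lambda>|S|$, then
\[
 \sigma_-^2(\lambda)=\sigma_+^2(\lambda)=f(0)\sin\frac{\pi|S|}{2\lambda}.
\]

\item \emph{Extrapolation} (Theorem~\ref{thm:extrapolation}). Let $T\subset\R^s$ be any compact set with $|T|<\lambda$. There is $c>0$ such that the following holds with overwhelming probability as $M\to\infty$. Every function that is bounded by one, has spectrum in $T$, and vanishes at the Poisson points of a ball of radius $M$ is bounded by $e^{-cM}$ on the concentric ball of radius $(1+c)M$.
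\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} expresses the minimax risk as a random Christoffel function, and Section~\ref{sec:extrapolation} proves the extrapolation theorem. Sections~\ref{sec:threshold}, \ref{sec:dense} and \ref{sec:line} prove C1, C2 and C3. Section~\ref{sec:gaussian} gives examples on Gaussian manifolds, and Section~\ref{sec:discussion} records what is not covered.

\section{The geodesic field model and its minimax risk}
\label{sec:model}

\subsection{The observation model}

Let $(\M,d)$ be a separable Hadamard space and $\gamma:\R\to\M$ a unit-speed geodesic line. Let $Y$ be a stationary Gaussian field on $\R^s$ with unknown mean $\theta\in\R$ and known continuous covariance $C_0\in L^1(\R^s)$. Put $e_x(\xi)=e^{2\pi ix\cdot\xi}$. Then $C_0(x)=\int e_xf$ for a continuous, even, integrable function $f\ge0$. Throughout, we assume
\[
 f(0)=\int_{\R^s}C_0>0,\qquad\text{and write}\qquad S:=\{f>0\}.
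\]
The set $S$ is open and symmetric, and it contains the origin.

Let $\Phi$ be a homogeneous Poisson process of intensity $\lambda>0$, independent of $Y$. Fix a convex body $B$, that is, a compact convex set with nonempty interior. Put $B_R=RB$, $A_R=\Phi\cap B_R$ and $N_R=\#A_R$. The data are the pairs $(a,\gamma(Y(a)))$ for $a\in A_R$. Define
\[
 \Risk_R(\lambda):=\inf_{\widehat b}\sup_{\theta\in\R}
 \EE_\theta\bigl[d^2(\widehat b,\gamma(\theta))\mid N_R>0\bigr],
\]
where the infimum is over all $\M$-valued estimators, and
\[
 \sigma_-^2(\lambda):=\liminf_{R\to\infty}|B_R|\,\Risk_R(\lambda),\qquad
 \sigma_+^2(\lambda):=\limsup_{R\to\infty}|B_R|\,\Risk_R(\lambda).
\]

We write $D(x,r)$ for a closed ball and $D_r=D(0,r)$. An event depending on a scale $M$ or $R$ holds \emph{with overwhelming probability} (w.o.p.) if, for some $c>0$ and all large scales, it fails with probability at most $e^{-cM^s}$ or $e^{-cR^s}$, respectively.

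\subsection{A Christoffel representation}

For finite $A\subset\R^s$, let $E_A$ be the complex span of $\{e_a:a\in A\}$. A \emph{weight} is a bounded integrable function $w\ge0$ with $\int w>0$. For a finite-dimensional space $E$ of entire functions in $L^2(w)$, set
\[
 I_w(\eta;E):=\sup\Bigl\{|P(\eta)|^2:P\in E,\ \int|P|^2w\le1\Bigr\},\qquad
 J_w(D;E):=\int_D I_w(\eta;E)\,w(\eta)\dd\eta .
\]
If $(P_j)$ is an orthonormal basis of $E$ in $L^2(w)$, then $I_w=\sum_j|P_j|^2$. Writing $\Pi_E$ for the orthogonal projection onto $E$, we get
\begin{equation}\label{eq:trace}
 J_w(D;E)=\tr(\one_D\Pi_E),\qquad J_w(\R^s;E)=\dim E.
\end{equation}
For nonempty $A$, define
\[
 v_w(A):=\frac1{I_w(0;E_A)}=\min\Bigl\{\int|P|^2w:P\in E_A,\ P(0)=1\Bigr\}.
\]
This function is superadditive in the weight: $v_{w+w'}\ge v_w+v_{w'}$.

\begin{proposition}[Exact minimax risk]\label{prop:minimax}
We have $\Risk_R(\lambda)=\EE[v_f(A_R)\mid N_R>0]$.
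\end{proposition}

\begin{proof}
Projection onto the closed convex set $\gamma(\R)$ does not increase the distance to $\gamma(\theta)$. It therefore suffices to estimate $\theta$ under squared loss. Given $A_R$, the observations are $\mathcal N(\theta\one,\Gamma)$ with $\Gamma=(C_0(a-a'))$, and $\one^{\mathsf T}\Gamma^{-1}\one=I_f(0;E_{A_R})$. Generalized least squares has conditional risk $v_f(A_R)$ for every $\theta$. Conversely, under the prior $\mathcal N(0,t)$ the posterior variance is $(t^{-1}+v_f(A_R)^{-1})^{-1}$. Let $t\to\infty$ and use monotone convergence.
\end{proof}

Since $v_f\le C_0(0)$, a bound $|B_R|\,v_f(A_R)\le L$ that holds w.o.p.\ implies $\sigma_+^2(\lambda)\le L$. For lower bounds we use Jensen's inequality in the form
\begin{equation}\label{eq:jensen}
 \EE[v_w(A_R)\mid N_R>0]\ge\frac{\PP(N_R>0)}{\EE\,I_w(0;E_{A_R})}.
\end{equation}

\subsection{From a small ball of frequencies to the origin}

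\begin{lemma}[Translation comparison]\label{lem:shift}
Let $W$ and $w$ be weights, and suppose that $w$ equals a constant $w_0>0$ on $D_\delta$. If $w(\xi+\eta)\le W(\xi)$ for all $\xi\in\R^s$ and $\eta\in D_\delta$, then
\begin{equation}\label{eq:shift}
 I_W(0;E_A)\le\frac{J_w(D_\delta;E_A)}{w_0|D_\delta|}.
\end{equation}
If instead $w(\xi+\eta)\ge W(\xi)$ for all such $\xi$ and $\eta$, the reverse inequality holds.
\end{lemma}

\begin{proof}
The map $P\mapsto P(\cdot-\eta)$ is a bijection of $E_A$, and $\int|P(\xi-\eta)|^2w(\xi)\dd\xi=\int|P(\xi)|^2w(\xi+\eta)\dd\xi$. Hence $I_W(0;E_A)\le I_w(\eta;E_A)$ in the first case, and the reverse holds in the second. Average over $\eta\in D_\delta$.
\end{proof}

\begin{corollary}[Finite-window lower bound]\label{cor:universal}
If $w_0:=\min_{D_{2\delta}}f>0$, then for all $R$ and $\lambda$,
\[
 \Risk_R(\lambda)\ge w_0|D_\delta|\,\EE[N_R^{-1}\mid N_R>0].
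\]
In particular, $\sigma_-^2(\lambda)\ge w_0|D_\delta|/\lambda$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:shift} and \eqref{eq:trace} with $W=f$ and $w=w_0\one_{D_\delta}$.
\end{proof}

\section{Extrapolation from a Poisson sample}
\label{sec:extrapolation}

For compact $T\subset\R^s$, let $\Bern_T$ be the class of continuous functions $g$ with $\sup|g|\le1$ whose Fourier transform is supported in $T$. Let $\Bern_T(A)$ consist of those that vanish on $A$, and put $\tau=2\pi\max_T|\xi|$. Each $g\in\Bern_T$ extends to an entire function with $|g(x+iy)|\le e^{\tau|y|}$, and its $k$th derivatives in any unit direction are bounded by $\tau^k$ on $\R^s$ \cite{levin}.

If $\mu$ is a complex measure on $T$ of norm at most one that annihilates $E_A$, then $x\mapsto\int e_x\dd\mu$ belongs to $\Bern_T(A)$. By the Hahn--Banach theorem, for a finite measure $\varphi$ on $\R^s$ and a multi-index $\mathbf j$,
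\begin{equation}\label{eq:duality}
\begin{split}
 \dist_{C(T)}\Bigl(\int e_x\,\varphi(\mathrm dx),E_A\Bigr)&\le\sup_{g\in\Bern_T(A)}\Bigl|\int g\dd\varphi\Bigr|,\\
 \dist_{C(T)}(\xi^{\mathbf j},E_A)&\le\sup_{g\in\Bern_T(A)}|\partial^{\mathbf j}g(0)|.
\end{split}
\end{equation}

\subsection{Small values on a positive fraction of a cube}

The first lemma is where the independence of the sampling locations is used.

\begin{lemma}[Saturation of an approximate subspace]\label{lem:potential}
For each $\varepsilon\in(0,1)$ there are $\chi,q,c,m_0>0$ with the following property. Let $A$ be a homogeneous Poisson process with mean count $m\ge m_0$ in a convex body $Q$, and let $0<\rho\le m^{-1/\chi}$. Let $x\mapsto u_x$ be a continuous map from $Q$ into the unit ball of a Hilbert space. Suppose that all $u_x$ lie within distance $\rho$ of one subspace of dimension at most $(1-\varepsilon)m$. Then, with probability at least $1-e^{-cm}$, there is $Z\subset Q$ with $|Z|\ge q|Q|$ such that
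\begin{equation}\label{eq:potential}
 |\langle u_x,\phi\rangle|^2\le\rho^{2\chi}\Bigl(\|\phi\|^2+\rho^{-2}\sum_{a\in A}|\langle u_a,\phi\rangle|^2\Bigr)
\end{equation}
for all $x\in Z$ and all vectors $\phi$.
\end{lemma}

\begin{proof}
Write $A=\{X_1,\dots,X_N\}$, where $(X_i)$ is an infinite independent uniform sequence and $N$ is an independent Poisson variable. Put $n=\lfloor(1-\varepsilon/4)m\rfloor$ and
\[
 V_i=\rho^2I+\sum_{j\le i}u_{X_j}\otimes u_{X_j},\qquad
 \ell_i(x)=\langle V_i^{-1}u_x,u_x\rangle,\qquad
 Z_i=\{\ell_i\le\rho^{2\chi-2}\}.
\]
The sets $Z_i$ increase with $i$. The Cauchy--Schwarz inequality gives $|\langle u_x,\phi\rangle|^2\le\ell_n(x)\langle V_n\phi,\phi\rangle$. So \eqref{eq:potential} holds on $Z_n$ whenever $N\ge n$, and this event fails with probability exponentially small in $m$.

Let $\Gamma$ be the Gram matrix of $u_{X_1},\dots,u_{X_n}$, and let $k$ be the dimension of the approximating subspace. The eigenvalues of $\Gamma$ are at most $n$, and those after the $k$ largest sum to at most $n\rho^2$. By the rank-one determinant formula,
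\[
 \sum_{i\le n}\log\bigl(1+\ell_{i-1}(X_i)\bigr)=\log\det(I+\rho^{-2}\Gamma)
 \le k\log(1+n\rho^{-2})+n.
\]
As $n\le m\le\rho^{-\chi}$, the right side is at most $(1-\varepsilon)m(2+4\chi)\log(1/\rho)$ for large $m$. Each index with $X_i\notin Z_{i-1}$ contributes at least $(2-2\chi)\log(1/\rho)$ to the left side. For small $\chi$, there are therefore at most $(1-3\varepsilon/4)m$ such indices.

Take $q=\varepsilon/4$. If $|Z_n|<q|Q|$, then the conditional probabilities $\PP(X_i\notin Z_{i-1}\mid X_1,\dots,X_{i-1})$, $i\le n$, sum to at least $(1-q)n\ge(1-\varepsilon/2)m-1$. The martingale formed by the centered indicators then deviates by at least $\varepsilon m/4-1$. Azuma's inequality shows that this has probability exponentially small in $m$.
\end{proof}

The approximating subspace is supplied by the following standard estimate, which is proved in Appendix~\ref{app:rank}.

\begin{lemma}[Approximate dimension]\label{lem:rank}
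Let $T$ be compact and $\beta>|T|$. There is $c>0$ such that, for all large $M$ and every cube $Q$ of side $M$, all $e_x$ with $x\in Q$ lie within distance $e^{-cM}$ of one subspace of $L^2(T)$ of dimension at most $\beta M^s$.
\end{lemma}

Cubes always have sides parallel to the axes.

\begin{lemma}\label{lem:fraction}
Let $T$ be compact and $\lambda>|T|$. There are $c_0,q>0$ such that, for each cube $Q$ of side $M$, w.o.p.\ there is $Z\subset Q$ with $|Z|\ge qM^s$ on which every $g\in\Bern_T(\Phi\cap Q)$ satisfies $|g|\le e^{-c_0M}$.
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that $T'=T+D_\delta$ has $|T'|<\lambda$. By Lemma~\ref{lem:rank}, we may apply Lemma~\ref{lem:potential} to $u_x=|T'|^{-1/2}e_x\in L^2(T')$, with $m=\lambda M^s$ and $\rho=e^{-cM}$. Fix a Schwartz function $\psi$ with $\psi(0)=1$ and spectrum in $D_\delta$. For $x\in Z$, the function $G=g\,\psi(\cdot-x)$ has spectrum in $T'$, vanishes on $\Phi\cap Q$, and satisfies $\|G\|_2\le\|\psi\|_2$. Taking $\phi$ to be the complex conjugate of $\widehat G$ in \eqref{eq:potential} gives $|g(x)|=|G(x)|\le|T'|^{1/2}\|\psi\|_2\,\rho^\chi$.
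\end{proof}

\subsection{Propagation of smallness}

\begin{lemma}[Logarithmic integral]\label{lem:log}
There is $c_s>0$, depending only on $s$, such that for all $g\in\Bern_T$, $x\in\R^s$ and $r>0$,
\[
 \log|g(x)|\le r\Bigl(\tau-c_s\int_{\R^s}\frac{\log(1/|g(y)|)}{(|y-x|+r)^{s+1}}\dd y\Bigr).
\]
\end{lemma}

\begin{proof}
For a unit vector $\omega$, put $h(z)=g(x+z\omega)$. The functions $h(z)e^{\pm i\tau z}$ are bounded in the upper and lower half-planes, respectively. Hence, for nonreal $z$ with $|z|=r$,
\[
 \log|h(z)|\le|\operatorname{Im}z|\Bigl(\tau+\frac1\pi\int_\R\frac{\log|h(t)|}{|t-z|^2}\dd t\Bigr)
 \le|\operatorname{Im}z|\Bigl(\tau-\frac1\pi\int_\R\frac{\log(1/|h(t)|)}{(|t|+r)^2}\dd t\Bigr).
\]
Average over the circle, using the subharmonicity of $\log|h|$. Then average over $\omega$, pass from polar to Cartesian coordinates, and use $|y-x|^{1-s}\ge(|y-x|+r)^{1-s}$.
\end{proof}

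\begin{proposition}[Smallness near the center]\label{prop:center}
Let $T$ be compact and $\lambda>|T|$. There is $c>0$ such that w.o.p.\ every $g\in\Bern_T(\Phi\cap D_M)$ satisfies $|g|\le e^{-cM}$ on $D_{cM}$.
\end{proposition}

\begin{proof}
With $c_0$ and $q$ from Lemma~\ref{lem:fraction}, choose an integer $k$ such that $kc_sc_0q(3\sqrt s)^{-s-1}\ge\tau+1$. Put $c=2^{-k-1}/\sqrt s$ and $r=cM$. The cubes
\[
 Q_j=[2^jr,2^{j+1}r]\times[0,2^jr]^{s-1},\qquad 1\le j\le k,
\]
have disjoint interiors and lie in $D_M$. W.o.p.\ the conclusion of Lemma~\ref{lem:fraction} holds in all of them. For $|x|\le r$ and $y\in Q_j$ we have $|y-x|+r\le3\sqrt s\,2^jr$. Each cube thus contributes at least $c_0q(3\sqrt s)^{-s-1}$ to the integral in Lemma~\ref{lem:log}. It follows that $\log|g(x)|\le-r$.
\end{proof}

To cross the boundary of the ball, we need more decay than this. At depth $\eta M$, a multiplier gives decay of order $\sqrt\eta\,M$ in the exponent. For small $\eta$, this exceeds the cost of order $\eta M$ for moving outward.

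\begin{theorem}[Extrapolation above the Landau rate]\label{thm:extrapolation}
Let $T\subset\R^s$ be compact and $\lambda>|T|$. There is $c>0$ such that w.o.p.\ every $g\in\Bern_T(\Phi\cap D_M)$ satisfies $|g|\le e^{-cM}$ on $D_{(1+c)M}$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ so that $T'=T+D_\delta$ has $|T'|<\lambda$. Choose $\eta\in(0,1/3)$ so small that
\begin{equation}\label{eq:eta}
 c_s|D_1|\,6^{-s-1}\delta/\sqrt\eta\ge\tau+1,
\end{equation}
and put $M'=(1-\eta)M$. Let $c'$ be the constant of Proposition~\ref{prop:center} for $T'$. Cover $D_{M'}$ by a bounded number of balls of radius $c'\eta M$ with centers in $D_{M'}$, and apply that proposition in the concentric balls of radius $\eta M$. W.o.p., every bounded continuous $G$ with spectrum in $T'$ that vanishes on $\Phi\cap D_M$ then satisfies $\sup_{D_{M'}}|G|\le\frac12\sup|G|$. Consequently,
\begin{equation}\label{eq:maxprinciple}
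 \sup_{\R^s}|G|=\sup_{|x|>M'}|G(x)|.
\end{equation}

Let $F(z)=\cos\bigl(2\pi\delta\sqrt{z\cdot z-M'^2}\bigr)$, which is entire on $\mathbb C^s$. Any complex vector $\zeta$ satisfies $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. Taking $\zeta=(z,iM')$ gives $|F(z)|\le e^{2\pi\delta(M'+|\operatorname{Im}z|)}$. By the Paley--Wiener--Schwartz theorem, $F$ has spectrum in $D_\delta$. Also, $|F|\le1$ at real points outside $D_{M'}$. Applying \eqref{eq:maxprinciple} to $G=gF$ yields
\[
 |g(y)|\le1\big/\cosh\bigl(2\pi\delta\sqrt{M'^2-|y|^2}\bigr),\qquad y\in D_{M'}.
\]
For large $M$, it follows that $\log(1/|g|)\ge\delta\sqrt\eta\,M$ on $D_{(1-2\eta)M}$.

If $|x|\le(1+\eta)M$, then $D(x,5\eta M)\cap D_{(1-2\eta)M}$ contains a ball of radius $\eta M$. With $r=\eta M$, this ball contributes at least $|D_1|6^{-s-1}\delta/\sqrt\eta$ to the integral in Lemma~\ref{lem:log}. By \eqref{eq:eta}, $\log|g(x)|\le-\eta M$. Take $c=\eta$.
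\end{proof}

\section{The threshold at the Landau rate}
\label{sec:threshold}

\begin{theorem}[Crossing the correlation floor]\label{thm:threshold}
In the model of Section~\ref{sec:model}, in every dimension and for every convex body $B$:
\begin{enumerate}[label=(\roman*)]
\item if $\lambda<|S|\le\infty$, then $\sigma_-^2(\lambda)>f(0)$;
\item if $S$ is bounded and $\lambda>|\overline S|$, then $\sigma_+^2(\lambda)<f(0)$.
\end{enumerate}
\end{theorem}

\subsection{Above the Landau rate}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Put $T=\overline S$ and take $c$ from Theorem~\ref{thm:extrapolation}. A largest ball contained in $B$ touches $\partial B$. Its concentric dilate by the factor $1+c$ has a cap of positive volume beyond a supporting hyperplane of $B$. Add finitely many balls contained in $B$ that cover $B$ up to a set of smaller volume than this cap. The union $B^+$ of the $(1+c)$-dilates of all these balls satisfies $|B^+|>|B|$.

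Apply Theorem~\ref{thm:extrapolation} to each of the balls, scaled by $R$. W.o.p.\ all $g\in\Bern_T(A_R)$ are bounded by $e^{-c'R}$ on $RB^+$, for some $c'>0$. Put
\[
 \Psi_R=\frac1{|RB^+|}\int_{RB^+}e_x\dd x.
\]
By \eqref{eq:duality}, there is $P\in E_{A_R}$ with $\sup_T|P-\Psi_R|\le2e^{-c'R}$. We have $0\in T$ and $\Psi_R(0)=1$. Rescaling, Plancherel's theorem and dominated convergence give $\int|\Psi_R|^2f=(f(0)+o(1))/|RB^+|$. Hence, w.o.p.,
\[
 v_f(A_R)\le\frac{\int|P|^2f}{|P(0)|^2}\le\frac{f(0)+o(1)}{|RB^+|}.
\]
Therefore $\sigma_+^2(\lambda)\le f(0)|B|/|B^+|<f(0)$.
\end{proof}

\subsection{Below the Landau rate}

We first show that, below the Landau rate, few directions in the sample are nearly singular. Write $\Gamma_R^T$ for the Gram matrix of $(e_a)_{a\in A_R}$ in $L^2(T)$.

\begin{lemma}[Few small eigenvalues]\label{lem:small}
If $T_0$ is compact and $|T_0|>\lambda$, then
\[
 \lim_{t\downarrow0}\ \limsup_{R\to\infty}\ \frac{\EE\,\#\{\text{eigenvalues of }\Gamma_R^{T_0}\text{ in }[0,t]\}}{|B_R|}=0.
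\]
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,\lambda/2)$ and a compact $T\subset T_0$ with $\lambda-\kappa<|T|<\lambda$. Since $\Gamma_R^{T_0}\succeq\Gamma_R^T$, it suffices to count the small eigenvalues of $\Gamma_R^T$. On $L^2(T)$, put $F_A=\sum_{a\in A}e_a\otimes e_a$ and
\[
 \Delta_t(y;A):=t\langle(F_A+t)^{-1}e_y,e_y\rangle
 =\min_{(c_a)}\Bigl\{\Bigl\|e_y-\sum_ac_ae_a\Bigr\|^2+t\sum_a|c_a|^2\Bigr\}.
\]
This quantity lies in $[0,|T|]$, decreases when $A$ grows, and equals $\Delta_t(0;A-y)$. As $t\downarrow0$, it tends to the squared distance from $e_y$ to $E_A$. By Proposition~\ref{prop:center} and \eqref{eq:duality}, we can fix $M$, and then $t$, so that $\EE\,\Delta_t(0;\Phi\cap D_M)<\kappa$.

The nonzero eigenvalues of $F_{A_R}$ are the eigenvalues $g_j$ of $\Gamma_R^T$. By Plancherel's theorem,
\[
 \sum_j\frac{g_j}{g_j+t}=\int_{\R^s}\langle F_{A_R}(F_{A_R}+t)^{-1}e_y,e_y\rangle\dd y
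 =\int_{\R^s}\bigl(|T|-\Delta_t(y;A_R)\bigr)\dd y.
\]
Restrict the integral to those $y$ with $D(y,M)\subset B_R$. By stationarity, its expectation is at least $(\lambda-2\kappa-o(1))|B_R|$. Since $\EE N_R=\lambda|B_R|$, we obtain $\EE\sum_jt/(g_j+t)\le(2\kappa+o(1))|B_R|$. Each eigenvalue in $[0,t]$ contributes at least $1/2$ to this sum, and $\kappa$ is arbitrary.
\end{proof}

\begin{lemma}[Strict loss of information]\label{lem:loss}
Let $T_0$ be compact with $|T_0|>\lambda$, and let $D=D_\delta$ be disjoint from $T_0$. Let $w=w_0\one_D+w_1\one_{T_0}$ with $w_0,w_1>0$. Then
\[
 \limsup_{R\to\infty}\frac{\EE\,J_w(D;E_{A_R})}{|B_R|}<|D|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:trace}, $J_w(D;E_{A_R})=\sum_jt_j$, where $t_j\in[0,1]$ are the eigenvalues of the form $w_0\Gamma_R^D$ relative to the form $w_0\Gamma_R^D+w_1\Gamma_R^{T_0}$. Suppose that $\Gamma_R^{T_0}\ge t$ on a subspace of codimension $k$, and that $\Gamma_R^D\le L$ on a subspace of codimension $k'$. The min--max principle then shows that
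\begin{equation}\label{eq:minmax}
 \#\Bigl\{j:t_j>\frac{w_0L}{w_0L+w_1t}\Bigr\}\le k+k'.
\end{equation}
By Lemma~\ref{lem:small}, $\EE k/|B_R|$ can be made arbitrarily small, for large $R$, by fixing a small $t$. Define
\[
 n(u)=\limsup_{R\to\infty}\frac{\EE\,\#\{j:t_j>u\}}{|B_R|}.
\]
We use \eqref{eq:minmax} in two ways.

First, $\tr\Gamma_R^D=N_R|D|$, so for any $L$ we may take $k'\le N_R|D|/L$. Choosing $L$ large shows that $n(u)\to0$ as $u\uparrow1$.

Second, cover $B_R$ by $(1+o(1))|B_R|R^{-s/2}$ cubes of side $\sqrt R$, and apply Lemma~\ref{lem:rank} in each, with any $\beta>|D|$. All $e_x$ with $x\in B_R$ lie within $e^{-c\sqrt R}$ of a subspace of $L^2(D)$ of dimension at most $(\beta+o(1))|B_R|$. So we may take $k'\le(\beta+o(1))|B_R|$ and $L=N_Re^{-2c\sqrt R}$. This $L$ tends to zero on $\{N_R\le2\lambda|B_R|\}$, and the expectation of $N_R$ on the complementary event is $o(1)$. Hence $n(u)\le|D|$ for every $u>0$.

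Finally, $\sum_jt_j=\int_0^1\#\{j:t_j>u\}\dd u$, and the normalized expected counts are bounded by $\lambda$. By the reverse Fatou lemma, the upper limit in the statement is at most $\int_0^1n(u)\dd u<|D|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Choose a compact $T_0\subset S\setminus\{0\}$ with $|T_0|>\lambda$. Choose $r>0$ so that $D_{2r}\cap T_0=\emptyset$ and $T_1:=(T_0\cup\{0\})+D_{2r}\subset S$. Put $w_1=\frac12\min_{T_1}f$, and split $f$ as
\[
 f=W_1+W_2,\qquad W_1=w_1\one_{T_1}.
\]
Both summands are weights, and both are at least $w_1$ on $T_1$.

Let $W$ be either summand, let $0<\delta\le r$, and put $w_0=\min_{D_{2\delta}}W$. The weight $w=w_0\one_{D_\delta}+w_1\one_{T_0}$ satisfies the hypothesis of \eqref{eq:shift}. Lemma~\ref{lem:loss} and \eqref{eq:jensen} give
\[
 \mathcal V(W):=\liminf_{R\to\infty}|B_R|\,\EE[v_W(A_R)\mid N_R>0]>w_0.
\]
For $W_1$, this says $\mathcal V(W_1)>w_1$. For $W_2$, letting $\delta\downarrow0$ gives $\mathcal V(W_2)\ge f(0)-w_1$. By superadditivity, $\sigma_-^2(\lambda)\ge\mathcal V(W_1)+\mathcal V(W_2)>f(0)$.
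\end{proof}

\section{The dense-sampling constant}
\label{sec:dense}

For a bounded symmetric set $K$, let $K^\circ=\{x:|x\cdot\xi|\le1\text{ for all }\xi\in K\}$. The polar is unchanged when $K$ is replaced by its closed convex hull.

\begin{theorem}[Optimal risk at high intensity]\label{thm:dense}
If $S$ is bounded, then
\[
 0<\liminf_{\lambda\to\infty}\lambda\sigma_-^2(\lambda)
 \le\limsup_{\lambda\to\infty}\lambda\sigma_+^2(\lambda)
 \le\frac{(2\pi)^sf(0)}{s!\,|S^\circ|}.
\]
If $S$ is also convex, then $\lambda\sigma_-^2(\lambda)$ and $\lambda\sigma_+^2(\lambda)$ both converge to the right side.
\end{theorem}

\subsection{Two facts about polynomials}

Let $\Pol_n$ be the space of polynomials of total degree at most $n$ in $s$ variables, so that $\dim\Pol_n\sim n^s/s!$. Write $\|p\|$ for the Euclidean norm of the monomial coefficients.

The first fact is the Remez inequality of Brudnyi and Ganzburg \cite{brudnyi}. If $Q$ is a convex body and $Z\subset Q$ has $|Z|\ge q|Q|$, then $\sup_Q|p|\le(4s/q)^n\sup_Z|p|$ for $p\in\Pol_n$. Together with the usual coefficient estimates, it gives
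\begin{equation}\label{eq:remez}
 \|p\|\le C(Q,q)^n\sup_Z|p|,\qquad \|p\|\le C(Q)^n\|p\|_{L^2(Q)}\qquad(n\ge1).
\end{equation}

The second fact concerns a symmetric convex body $K$ and a weight $w$ that vanishes off $K$ and is bounded away from zero on $K$. By Nikolskii's inequality, $w(\xi)\dd\xi$ is a Bernstein--Markov measure on $K$. Theorem~B of Berman, Boucksom and Witt Nystr\"om \cite{bbw} therefore gives
\begin{equation}\label{eq:bergman}
 \frac{J_w(\,\cdot\,;\Pol_k)}{\dim\Pol_k}\Longrightarrow\mu_K\qquad(k\to\infty),
\end{equation}
where $\mu_K$ is the pluripotential equilibrium probability measure of $K$. In the interior of $K$, this measure has a continuous density, whose value at the origin is $s!\,|K^\circ|/(2\pi)^s$ \cite{bedford,blmr}. For example, this value is $1/\pi$ for $K=[-1,1]$.

\subsection{Reduction to polynomials}

At high intensity, $E_{A_R}$ almost contains a polynomial space of nearly its own dimension.

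\begin{lemma}\label{lem:monomials}
Fix a compact set $T$, $\varepsilon\in(0,1/2)$ and $L>0$. Put
\[
 \Lambda=\bigl(s!\,(1-2\varepsilon)\lambda|B|\bigr)^{1/s},\qquad
 n=\lfloor\Lambda R\rfloor,\qquad k=\lfloor(1-\varepsilon)n\rfloor.
\]
For every sufficiently large $\lambda$, w.o.p.\ as $R\to\infty$,
\[
 \dist_{C(T)}(\xi^{\mathbf j},E_{A_R})\le e^{-Ln}\qquad\text{for all }|\mathbf j|\le k.
\]
\end{lemma}

\begin{proof}
The constants below depend only on $T$, $B$ and $\varepsilon$. The process $A_R/R$ is Poisson in $B$ with mean count $m=\lambda|B|R^s$, and $\dim\Pol_n\le(1-\varepsilon)m$ for large $R$. Put $u_x=C_1^{-n}(x^{\mathbf j})_{|\mathbf j|\le n}$, with $C_1$ chosen so that $\|u_x\|\le1$ on $B$. Apply Lemma~\ref{lem:potential} with $\rho=C_2^{-n}$, where $C_2>1$. By \eqref{eq:remez}, w.o.p.\ every $p\in\Pol_n$ satisfies
\[
 \|p\|^2\le C_3^{2n}\Bigl(C_1^{2n}\rho^{2\chi}\|p\|^2+\rho^{-2}\sum_{a\in A_R}|p(a/R)|^2\Bigr),
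\]
where $C_3$ does not depend on $C_2$. Choose $C_2$ so that $C_1C_3C_2^{-\chi}\le1/2$. Since $N_R\le2m\le4^n$ w.o.p., we obtain
\begin{equation}\label{eq:norming}
 \|p\|\le C_4^n\max_{a\in A_R}|p(a/R)|.
\end{equation}

Let $g\in\Bern_T(A_R)$, and let $p$ be the Taylor polynomial of degree $n$ of $x\mapsto g(Rx)$ at the origin. On $B$, the remainder is at most $(\tau R\max_B|x|)^{n+1}/(n+1)!$. For large $\Lambda$, this is at most $(C_5/\Lambda)^n$. As $g$ vanishes on $A_R$, \eqref{eq:norming} gives $\|p\|\le(C_4C_5/\Lambda)^n$. For $|\mathbf j|\le k$ we have $\mathbf j!\le n^{|\mathbf j|}\le(\Lambda R)^{|\mathbf j|}$, and so
\[
 |\partial^{\mathbf j}g(0)|\le\mathbf j!\,R^{-|\mathbf j|}\|p\|\le(C_4C_5\Lambda^{-\varepsilon})^n.
\]
This is at most $e^{-Ln}$ when $\lambda$ is large. Now apply \eqref{eq:duality}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The first inequality follows from Corollary~\ref{cor:universal}.

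Let $K'$ be a symmetric convex body with $D_\delta$ in its interior. Let $w$ equal $w_0>0$ on $D_\delta$, $w_1>0$ on $K'\setminus D_\delta$, and zero elsewhere. We claim that, for each $\varepsilon'>0$ and each sufficiently large $\lambda$, w.o.p.
\begin{equation}\label{eq:claim}
 \Bigl|\frac{J_w(D_\delta;E_{A_R})}{\lambda|B_R|}-\mu_{K'}(D_\delta)\Bigr|\le\varepsilon'.
\end{equation}

To prove this, use Lemma~\ref{lem:monomials} with $T=K'$ and $L$ large. By \eqref{eq:remez}, each unit vector of $\Pol_k\subset L^2(w)$ is then within $e^{-n}$ of $E=E_{A_R}$. Thus $V=\Pi_E\Pol_k$ is a subspace of $E$ with the same dimension as $\Pol_k$, and $\|\Pi_V-\Pi_{\Pol_k}\|\le e^{-n}$. The difference of these two projections has rank at most $2\dim\Pol_k$. By \eqref{eq:trace},
\[
 |J_w(D_\delta;E)-J_w(D_\delta;\Pol_k)|\le N_R-\dim\Pol_k+2e^{-n}\dim\Pol_k.
\]
Moreover, $\dim\Pol_k/(\lambda|B_R|)\to(1-\varepsilon)^s(1-2\varepsilon)$, and $N_R\le(1+\varepsilon)\lambda|B_R|$ w.o.p. Taking $\varepsilon$ small and using \eqref{eq:bergman} proves \eqref{eq:claim}.

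Let $K$ be the closed convex hull of $S$, and fix $\kappa\in(0,1)$. For the upper bound, take
\[
 K'=(1+\kappa)K,\qquad w_0=\max_{D_{2\delta}}f,\qquad w_1=\max f,
\]
with $\delta$ so small that $D_\delta\subset\kappa K$. The reverse form of Lemma~\ref{lem:shift} applies with $W=f$. Together with \eqref{eq:claim}, it gives
\[
 \limsup_{\lambda\to\infty}\lambda\sigma_+^2(\lambda)\le\frac{w_0|D_\delta|}{\mu_{K'}(D_\delta)}.
\]
As $\delta\downarrow0$, the right side tends to $(1+\kappa)^s(2\pi)^sf(0)/(s!\,|K^\circ|)$. Now let $\kappa\downarrow0$.

If $S$ is convex, it is the interior of $K$. For the lower bound, take
\[
 K'=(1-\kappa)K,\qquad w_0=\min_{D_{2\delta}}f,\qquad w_1=\min_{K'+D_\delta}f,
\]
with $\delta$ so small that $K'+D_\delta\subset S$ and $D_\delta$ is interior to $K'$. Then \eqref{eq:shift} and \eqref{eq:claim} give $\liminf_{\lambda\to\infty}\lambda\sigma_-^2(\lambda)\ge w_0|D_\delta|/\mu_{K'}(D_\delta)$. Let $\delta\downarrow0$ and then $\kappa\downarrow0$.
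\end{proof}

\section{An exact law on the line}
\label{sec:line}

\begin{theorem}[Sine law]\label{thm:sine}
Let $s=1$, $S=(-\nu/2,\nu/2)$ and $\lambda>\nu$. Then
\[
 \sigma_-^2(\lambda)=\sigma_+^2(\lambda)=f(0)\sin\frac{\pi\nu}{2\lambda}.
\]
\end{theorem}

By stationarity, we may take $B_R=[-R,R]$. For an auxiliary bandwidth $\beta\in(0,\lambda)$, put
\[
 T=[-\beta/2,\beta/2],\qquad \alpha=\frac{\pi\beta}{2\lambda},\qquad
 r(\eta)=\frac{\cos(\pi\eta/\lambda)}{\sqrt{\sin^2\alpha-\sin^2(\pi\eta/\lambda)}}\quad(|\eta|<\beta/2).
\]
Write $r_0=r(0)=1/\sin\alpha$. We will show that, at frequency $\eta$, the sample is at least as informative as a window of half-length $r(\eta)R$. The substitution $u=\sin(\pi\eta/\lambda)$ gives
\begin{equation}\label{eq:mass}
 \int_Tr(\eta)\dd\eta=\lambda,
\end{equation}
so these windows account for the whole sample.

\subsection{A potential estimate}

Let $\Omega=\mathbb C\setminus\{x\in\R:|x|\ge r_0\}$. Parameterize $\Omega$ by $z=r_0\sin(u+it)$ with $|u|<\pi/2$. Transporting the Green function of the strip to $\Omega$ gives
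\[
 G(z,r_0\sin\phi)=\log\left|\frac{\cos((u+it+\phi)/2)}{\sin((u+it-\phi)/2)}\right|
 =\artanh\frac{\cos u\cos\phi}{\cosh t-\sin u\sin\phi}.
\]
Define the continuous function
\[
 U(z)=\pi\beta r_0\cos u\cosh t-\lambda\int_{-1}^1G(z,a)\dd a,\qquad z\in\Omega.
\]

\begin{lemma}\label{lem:U}
\begin{enumerate}[label=(\roman*)]
\item For compact $F\subset\Omega$ and $\varepsilon>0$, w.o.p.\ every $g\in\Bern_T(A_R)$ satisfies $\log|g(Rz)|\le R(U(z)+\varepsilon)$ on $F$.
\item $U<0$ on $(-r_0,r_0)$.
\item Let $0<|\eta|<\beta/2$, and let $X$ be a compact subset of $\{x\in\R:r_0<|x|<r(\eta)\}$. There is $\kappa>0$ such that $U(x+iy)\le(2\pi|\eta|-\kappa)|y|$ for all $x\in X$ and all sufficiently small $y\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $\Omega$ we have $\operatorname{Re}\sqrt{r_0^2-z^2}=r_0\cos u\cosh t\ge|\operatorname{Im}z|$. Hence $g(Rz)\exp\bigl(-\pi\beta R\sqrt{r_0^2-z^2}\bigr)$ is holomorphic and bounded by one on the simply connected domain $\Omega$. Dividing by the Blaschke factors of the known zeros gives
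\[
 \log|g(Rz)|\le\pi\beta Rr_0\cos u\cosh t-\sum_{a\in A_R}G(z,a/R).
\]
Replace $G$ by $\min(G,L)$. Since the singularity is logarithmic, for large $L$ this changes $\lambda\int_{-1}^1G$ by at most $\varepsilon/2$, uniformly on $F$. The truncated kernel is uniformly continuous on $F\times[-1,1]$. The claim follows from concentration of the Poisson counts in a fixed fine partition of $[-1,1]$.

(ii) Let $t=0$ and $x=r_0\sin u$. As a function of $\phi$,
\[
 G=\arsinh\frac{\cos u\cos\phi}{|\sin u-\sin\phi|},\qquad
 \partial_\phi G=\frac{\cos u}{\sin u-\sin\phi}.
\]
Integration by parts yields
\[
 \int_{-\alpha}^\alpha G\cos\phi\dd\phi=\bigl[(\sin\phi-\sin u)G\bigr]_{-\alpha}^{\alpha}+2\alpha\cos u.
\]
Since $2\alpha\lambda=\pi\beta$ and $r_0\sin\alpha=1$, we obtain
\[
 U(x)=-\lambda\bigl[h(1+x)+h(1-x)\bigr],\qquad
 h(y):=y\arsinh\frac{r_0\cos u\cos\alpha}{|y|},\quad h(0):=0.
\]
The function $h$ is odd and strictly increasing. Thus $h(1+x)>h(x-1)=-h(1-x)$, and $U(x)<0$.

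(iii) Write $z=x+iy$, so that $|y|=r_0\cos u\,|\sinh t|$. Bounding $\artanh$ from below by its argument gives
\[
 \frac{U(x+iy)}{|y|}\le\frac1{|\sinh t|}\Bigl(\pi\beta\cosh t
 -\lambda\int_{-\alpha}^\alpha\frac{\cos^2\phi}{\cosh t-\sin u\sin\phi}\dd\phi\Bigr).
\]
As $y\to0$, we have $|\sin u|\to1$ and $\cosh t\to|x|/r_0$, uniformly on $X$. Symmetrize in $\phi$ and use $\pi\beta=2\alpha\lambda$. With $t>0$ now defined by $\cosh t=|x|/r_0$, the right side converges uniformly to
\[
 \lambda\int_{-\alpha}^\alpha\frac{\sinh t\cosh t}{\sinh^2t+\cos^2\phi}\dd\phi
 =2\lambda\arctan\Bigl(\tan\alpha\,\sqrt{1-r_0^2/x^2}\Bigr).
\]
This is less than $2\pi|\eta|$ exactly when $|x|<r(\eta)$.
\end{proof}

\subsection{Information at each frequency}

\begin{lemma}\label{lem:frequency}
Let $|\eta|<\beta/2$, and let $w$ be a weight that vanishes off $T$ and is continuous and positive at $\eta$. For each $\varepsilon>0$, w.o.p.
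\[
 I_w(\eta;E_{A_R})\ge\frac{(2r(\eta)-\varepsilon)R}{w(\eta)}.
\]
\end{lemma}

\begin{proof}
Choose a finite union $X$ of closed intervals in $(-r(\eta),r(\eta))\setminus\{\pm r_0\}$ with $|X|>\max\{0,2r(\eta)-\varepsilon/2\}$. Choose $\delta>0$ so that the closed $\delta$-neighborhood of $X$ lies in the same open set. We claim that w.o.p., uniformly over $g\in\Bern_T(A_R)$ and $x_0\in X$,
\begin{equation}\label{eq:packet}
 \Bigl|\int_\R g(Rx)\,e^{-2\pi i\eta Rx}\,e^{-R(x-x_0)^2}\dd x\Bigr|\le e^{-cR}.
\end{equation}

Suppose first that $|x_0|<r_0$. The part of the integral with $|x-x_0|\le\delta$ is exponentially small by Lemma~\ref{lem:U}(i) and (ii). The rest is exponentially small because of the Gaussian factor.

Suppose next that $|x_0|>r_0$, which forces $\eta\ne0$. Move the contour to $\R+iy$, where $\eta y<0$. The two exponential factors then have joint modulus
\[
 \exp\bigl(R[-2\pi|\eta y|+y^2-(x-x_0)^2]\bigr).
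\]
Take $\kappa$ from Lemma~\ref{lem:U}(iii) for the points $x$ with $|x|>r_0$ in the $\delta$-neighborhood of $X$. Fix $y$ so small that (iii) holds, $|y|<\kappa/2$, and $\pi\beta|y|+y^2<\delta^2/2$. For $|x-x_0|\le\delta$, part (i) bounds the integrand by $e^{-R\kappa|y|/4}$. For $|x-x_0|>\delta$, the estimate $|g(R(x+iy))|\le e^{\pi\beta R|y|}$ bounds it by $e^{-R(x-x_0)^2/2}$. This proves \eqref{eq:packet}.

Multiply the integral in \eqref{eq:packet} by $\sqrt{R/\pi}$ and average over $x_0\in X$. By \eqref{eq:duality}, the function
\[
 \Psi(\xi)=e^{-\pi^2R(\xi-\eta)^2}\,\frac1{|X|}\int_Xe^{2\pi iRx_0(\xi-\eta)}\dd x_0
\]
is exponentially close to $E_{A_R}$ in $C(T)$. We have $\Psi(\eta)=1$, and Plancherel's theorem with dominated convergence gives $\int|\Psi|^2w\le(w(\eta)+o(1))/(R|X|)$. Use an approximant of $\Psi$ in the definition of $I_w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sine}]
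Lemma~\ref{lem:frequency} with $\beta=\nu$, $w=f$ and $\eta=0$ gives $\sigma_+^2(\lambda)\le f(0)/r_0=f(0)\sin(\pi\nu/(2\lambda))$.

For the lower bound, take $\beta<\nu$, and take $\delta<\beta/2$ with $T+D_\delta\subset S$. Let $w$ equal $w_0=\min_{D_{2\delta}}f$ on $D_\delta$, equal $\min_{T+D_\delta}f$ on $T\setminus D_\delta$, and vanish elsewhere. Lemma~\ref{lem:frequency} and Fatou's lemma give
\[
 \liminf_{R\to\infty}\frac{\EE\,J_w(T\setminus D_\delta;E_{A_R})}{2R}\ge\int_{T\setminus D_\delta}r(\eta)\dd\eta.
\]
By \eqref{eq:trace}, $\EE\,J_w(T;E_{A_R})=2\lambda R$. Subtracting and using \eqref{eq:mass}, we find
\[
 \limsup_{R\to\infty}\frac{\EE\,J_w(D_\delta;E_{A_R})}{2R}\le\int_{D_\delta}r(\eta)\dd\eta.
\]
Now \eqref{eq:shift} and \eqref{eq:jensen} yield $\sigma_-^2(\lambda)\ge w_0|D_\delta|\big/\int_{D_\delta}r$. As $\delta\downarrow0$, this tends to $f(0)\sin(\pi\beta/(2\lambda))$. Let $\beta\uparrow\nu$.
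\end{proof}

\section{Examples on Gaussian information manifolds}
\label{sec:gaussian}

Both geodesic models of \cite[Section~7]{ghatak} fall under Section~\ref{sec:model} when the underlying real field satisfies the assumptions made there. In the univariate Fisher--Rao manifold, the marks $\mathcal N(\mu_0,\sigma_0^2e^{\sqrt2Y(x)})$ have arclength coordinate $Y(x)$. In the fixed-mean covariance manifold, the marks $\Sigma_0\#_{X(x)}\Sigma_1$ with $\Sigma_0\ne\Sigma_1$ have coordinate $d_{\mathrm{FR}}(\Sigma_0,\Sigma_1)X(x)$, whether or not the two matrices commute. This scaling multiplies all risks by $d_{\mathrm{FR}}^2(\Sigma_0,\Sigma_1)$ and leaves the threshold unchanged.

For the Ornstein--Uhlenbeck covariance $C_0(h)=ve^{-|h|/\ell}$ simulated in \cite{ghatak}, we have $S=\R$. Theorem~\ref{thm:threshold}(i) shows that no estimator reaches the floor $2v\ell$ at any finite intensity.

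A band-limited covariance behaves differently. Write $\sinc x=\sin(\pi x)/(\pi x)$.

\begin{corollary}[Triangular spectrum]
Let $s=1$ and $C_0(h)=v\sinc^2(h/\ell)$. If $\lambda\ell<2$, then $\sigma_-^2(\lambda)>v\ell$. If $\lambda\ell>2$, then
\[
 \sigma_-^2(\lambda)=\sigma_+^2(\lambda)=v\ell\sin\frac{\pi}{\lambda\ell}.
\]
\end{corollary}

\begin{proof}
Here $f(\xi)=v\ell(1-\ell|\xi|)_+$, so $f(0)=v\ell$ and $|S|=2/\ell$. Apply Theorems~\ref{thm:threshold} and \ref{thm:sine}.
\end{proof}

At six points per correlation length, for example, the empirical barycenter has constant $7v\ell/6$, the floor is $v\ell$, and the minimax constant is $v\ell/2$.

\section{Discussion and limitations}
\label{sec:discussion}

\subsection{Why weighted barycenters do not cross the floor}

The estimators that cross the floor use signed weights along the geodesic. Among weights determined by the locations, this is necessary.

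\begin{proposition}
Let $\widehat b_R$ be a weighted Fr\'echet mean of the marks, with nonnegative weights that depend only on $A_R$. Then
\[
 \liminf_{R\to\infty}|B_R|\,\EE\bigl[d^2(\widehat b_R,\gamma(\theta))\mid N_R>0\bigr]\ge f(0).
\]
\end{proposition}

\begin{proof}
The normalized weights form a probability measure $\mu$ on $B_R$. The barycenter is $\gamma(\int Y\dd\mu)$, and its conditional risk is $\int|\widehat\mu|^2f$. Let $\psi$ be a Schwartz probability density with spectrum in $D_\delta$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
 \int|\widehat\mu|^2f\ge\Bigl(\min_{D_\delta}f\Bigr)\|\mu*\psi\|_2^2
 \ge\Bigl(\min_{D_\delta}f\Bigr)\frac{\bigl(\int_{D_M}\psi\bigr)^2}{|B_R+D_M|}.
\]
Let $R\to\infty$, then $M\to\infty$, and then $\delta\downarrow0$.
\end{proof}

\subsection{Scope of the results}

The marks lie on one known geodesic and are observed exactly. We give no bound on the size of the signed weights, and we make no claim that the floor can be crossed under measurement noise. Gaussianity is used only for the lower bound in Proposition~\ref{prop:minimax}; the upper bounds hold for second-order stationary fields with the same covariance.

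Theorem~\ref{thm:threshold} does not cover the critical intensity $\lambda=|S|$ or the range $|S|<\lambda\le|\overline S|$. It also leaves open the case $\lambda>|S|$ when $S$ is unbounded and has finite measure. At a fixed intensity, we prove $\sigma_-^2=\sigma_+^2$ only in the setting of Theorem~\ref{thm:sine}.

\section{Conclusion}

For a geodesic Gaussian field, whether the correlation floor limits all estimators depends on the volume of the spectrum. Below the Landau rate, the minimax risk is asymptotically strictly above the floor. For a bounded spectrum with null boundary, it is strictly below the floor above that rate, and the minimax constant tends to zero like $1/\lambda$. The improvement over the empirical barycenter in \eqref{eq:source} is then unbounded as the intensity grows. Theorems~\ref{thm:dense} and \ref{thm:sine} give its exact size for convex spectra at high intensity, and for interval spectra on the line at every intensity above the Landau rate.

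\appendix

\section{Proof of Lemma~\ref{lem:rank}}
\label{app:rank}

We use the oversampled sampling series of Helms and Thomas \cite{helms}. Cover $T$ by finitely many cubes of a grid of mesh $b$, with total volume less than $\beta$. Translating $Q$ multiplies every $e_x$ by the same unimodular function. Translating a frequency cube multiplies each $e_x$ by a constant. We may therefore center both cubes at the origin.

Consider first one coordinate, with $|x|\le M/2$ and $|\xi|\le b/2$. Fix $\kappa>0$, and put $b'=(1+\kappa)b$ and $n=\lfloor\kappa^2bM\rfloor$. The function $t\mapsto e^{2\pi it\xi}\sinc^n(\kappa b(x-t)/n)$ is square integrable and has spectrum in $[-b'/2,b'/2]$. Shannon's formula at $t=x$ gives
\[
 e^{2\pi ix\xi}=\sum_{j\in\mathbb Z}e^{2\pi ij\xi/b'}\,\sinc(b'x-j)\,\sinc^n\!\Bigl(\frac{\kappa b(x-j/b')}{n}\Bigr).
\]
A term with $|j|/b'>(1/2+\kappa)M$ has $u:=|x-j/b'|>\kappa M$, and its modulus is at most $(\kappa M/(\pi u))^n$. These terms sum to $O(M\pi^{-n})$, which is exponentially small in $M$. At most $(1+\kappa)(1+2\kappa)bM+1$ terms remain, and their frequencies $j/b'$ do not depend on $x$.

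Multiply the truncated expansions over the $s$ coordinates, and use a separate copy of the resulting space on each frequency cube. The uniform error is still exponentially small. For small $\kappa$ and large $M$, the total dimension is at most $\beta M^s$. \qed

\end{document}
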